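# The Most Probable String of a Probabilistic Automaton: a Sharp Length Bound and, for Bounded Width, a Search Sublinear in 1/p

Claude

*Autonomous unpublished manuscript*

## Abstract

De la Higuera and Oncina proved that a string of probability $p$ in a probabilistic finite automaton with $n$ states has length at most $(n+1)^2/p$. From this they derived an algorithm for the most probable string whose cost is quadratic in $1/p$. We improve both results.

First, a string $w$ with $m=(|w|+1)/n\ge1$ has probability at most $(m-1)^{m-1}/m^m$, and this value is attained for every $n$ and every integer $m$. Hence $|w|<n+n/(ep)$, and the constant $1/e$ is optimal.

Second, a most probable string can be computed exactly and deterministically with $(n+|\Sigma|)^{O(1)}\,p^{-1+1/(2d+5)}$ unit-cost arithmetic operations. Here $p$ is its probability, and the width $d\le n$ is the largest number of states that one string can reach. The string is returned in compressed form, which is unavoidable at this speed.

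## 1 Introduction

When a probabilistic finite automaton (PFA) or a hidden Markov model (HMM) is used for decoding, one wants its most probable output, the *consensus string*. The Viterbi algorithm returns the most probable path, whose label may be a different string. Finding the consensus string is $\mathcal{NP}$-hard [Casacuberta and de la Higuera, 2000, Lyngsø and Pedersen, 2002], so it is natural to measure the cost in terms of its probability $p$.

De la Higuera and Oncina [2013a] showed that a string of probability $p$ has length at most $(n+1)^2/p$, where $n$ is the number of states. They used this to design a best-first search making at most $|\Sigma|(n+1)^2/p^2$ insertions in a priority queue. Their experiments suggested that $2/p$ might be the true bound. When a length bound is supplied, as it is for acyclic automata, the search costs that bound times a quantity linear in $1/p$ [de la Higuera and Oncina, 2013b]. Gorman and Allauzen [2022] give an A* search for the acyclic case, with an exponential worst case.

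The length question has also been studied for Markov chains. Norris, Peres and Zhai [2014] proved that a chain with $n$ states first hits a given state at time $t$ with probability at most $n/t$. They also give a cycle, due to Kozma and Zeitouni, that achieves $n/(8t)$. Their bound implies $|w|<(n+1)/p$, which saves a factor $n$ in the best-first search but leaves it quadratic in $1/p$. Vieira and Budroni [2022] meet the same quantity in the study of finite-state clocks, and conjecture from numerical evidence that machines made of cycles maximise it.

Linear time is a natural obstacle for the search. There can be about $1/p$ strings that are almost as probable as the best one, and the best one can have about $1/p$ letters. To go faster, an algorithm can neither examine all the serious candidates nor write out its answer.

We present three results.

The first (Section 3) is a length bound that is attained whenever $n$ divides $|w|+1$. It determines the greatest possible length of a string of probability at least $p$ to within $n$ letters, and it gives the optimal constant $1/e$ in the inequality of Norris, Peres and Zhai as $t/n\to\infty$.

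The second (Section 4) is an exact deterministic algorithm, with compressed output, that uses $(n+|\Sigma|)^{O(1)}p^{-1+1/(2d+5)}$ arithmetic operations on any PFA of width $d$. For fixed $d\ge2$, the exponent of $1/p$ can be brought arbitrarily close to $1-1/(\lfloor d/2\rfloor+1)$. To our knowledge these are the first bounds with an exponent below one, even for acyclic automata of bounded width.

The third (Section 5) concerns limits. The earlier algorithm can really need $n^2/(4p^2)$ insertions. The problem is already $\mathcal{NP}$-hard at width 4. An exponent below one that did not depend on the width would speed up CNF satisfiability.

## 2 Definitions and notations

### 2.1 Strings and automata

We write $\Sigma$ for the alphabet, $\lambda$ for the empty string and $z^\omega$ for the infinite word $zzz\cdots$.

**Definition 1.** A ($\lambda$-free) PFA $\mathcal A$ with a set $Q$ of $n$ states consists of a row vector $S$, a column vector $F$ and an $n\times n$ matrix $M_a$ for each $a\in\Sigma$. All entries are non-negative, and
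$$\sum_qS(q)=1,\qquad F(q)+\sum_{a,q'}M_a(q,q')=1\quad\text{for all }q .$$

A *run* starts in a state drawn from $S$. In state $q$ it halts with probability $F(q)$, or emits $a$ and moves to $q'$ with probability $M_a(q,q')$. We assume that a run halts with probability one.

For $w=a_1\cdots a_t$ let $M_w=M_{a_1}\cdots M_{a_t}$. The *forward vector* of $u$ is $\alpha_u=SM_u$, and the *backward vector* of $v$ is $\beta_v=M_vF$. Thus
$$Pr(uv)=\alpha_u\beta_v .$$
We put $s=n+|\Sigma|$.

**Definition 2.** The *width* of $\mathcal A$ is the largest number of non-zero entries in a forward vector.

The width is at most $n$ and can be much smaller. An HMM with $d$ hidden states, unrolled so as to emit exactly $L$ letters, is a PFA with $d(L+1)$ states and width at most $d$.

### 2.2 The problem

**Name:** Consensus string
**Instance:** A PFA $\mathcal A$
**Question:** Find a string $w$ maximising $Pr(w)$, and the value $p=Pr(w)$.

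As in [de la Higuera and Oncina, 2013a], arithmetic operations and comparisons have unit cost. No rounding operation is applied to probabilities.

A string is in *compressed form* if it is given as a concatenation of factors $yz^jy'$, where $y,z,y'$ have at most $3n$ letters and $j$ is written in binary.

## 3 The longest probable strings

For real $m\ge1$ let
$$\varphi(m)=\frac{(m-1)^{m-1}}{m^m}=\max_{0\le r\le1}\,(1-r)\,r^{m-1},\qquad\varphi(1)=1 .$$
The function $m\varphi(m)=(1-1/m)^{m-1}$ decreases from $1$ to $1/e$. So each $p\in(0,1]$ equals $\varphi(m_p)$ for exactly one $m_p\ge1$.

**Proposition 1.** *Let $\mathcal A$ be a PFA with $n$ states, and let $w$ be a string with $m=(|w|+1)/n\ge1$. Then $Pr(w)\le\varphi(m)$. For all integers $n,m\ge1$, equality holds for some PFA with $n$ states and some string of length $mn-1$.*

**Corollary 1.** *Over all PFA with $n$ states, the greatest length of a string of probability at least $p$ lies between $n\lfloor m_p\rfloor-1$ and $nm_p-1$. Moreover*
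$$\frac1{ep}\le m_p<1+\frac1{ep}\qquad\text{and}\qquad m_p\le\frac1p .$$
*In particular, such a string has length less than both $n+n/(ep)$ and $n/p$.*

The corollary follows because $\varphi$ decreases, $1/e\le m\varphi(m)\le1$, and $(m-1)\varphi(m)=(1-1/m)^m<1/e$.

*Proof of the proposition.* The case $m=1$ is trivial, so let $m>1$. Let $E$ be the event that the run halts after emitting exactly $|w|$ letters, and let $P\ge Pr(w)$ be its probability. We may assume $P>0$.

Let $\nu_q$ be the number of visits of the run to $q$. On $E$ we have $\sum_q\nu_q=mn$, so we can fix a state $q$ with $\mathbb E[\nu_q\mid E]\ge m$.

Let $r$ be the probability that a run started in $q$ returns to $q$. Since $m>1$, some halting run of positive probability visits $q$ at least twice. Hence $0<r<1$. We use the following inequality, proved below.

**Lemma 1.** $\displaystyle\sum_{j\ge1}\frac{\mathbb P(E,\ \nu_q=j)}{(1-r)\,r^{j-1}}\le1 .$

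Put $P_1=\mathbb P(E,\ \nu_q\ge1)$ and $\bar\nu=\mathbb E[\nu_q\mid E,\ \nu_q\ge1]$. Then
$$P_1\bar\nu=P\cdot\mathbb E[\nu_q\mid E]\ge Pm,$$
and therefore $\bar\nu\ge m$. The function $j\mapsto r^{1-j}$ is convex, so Lemma 1 and Jensen's inequality give
$$P_1\le(1-r)\,r^{\bar\nu-1}\le\varphi(\bar\nu).$$
It follows that $Pm\le\bar\nu\varphi(\bar\nu)\le m\varphi(m)$, which is the bound.

For equality we use the cycle of Kozma and Zeitouni. The states $q_1,\dots,q_n$ form a cycle on the letter $a$, and the run starts in $q_1$. Only $q_n$ may halt, and it does so with probability $1/m$. Then $Pr(a^{mn-1})=(1-1/m)^{m-1}/m=\varphi(m)$. □

*Proof of the lemma.* A halting run with $\nu_q=j\ge1$ splits uniquely into three parts:

- a *head*, which ends at the first visit to $q$;
- $j-1$ *loops*, each going from one visit to $q$ to the next;
- a *tail*, which goes from the last visit to the halt.

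The probability of the run is the product of the weights of these pieces. The heads have total weight $h_1\le1$, the loops have total weight $r$, and the tails have total weight $h_2\le1-r$.

Draw independently a head, a tail and an infinite sequence of loops, each with probability proportional to its weight. Let $D_j$ be the event that the head, the tail and the first $j-1$ loops emit $|w|$ letters in all. Then
$$\mathbb P(E,\ \nu_q=j)=h_1h_2\,r^{j-1}\,\mathbb P(D_j)\le(1-r)\,r^{j-1}\,\mathbb P(D_j).$$
Every loop emits at least one letter, so the events $D_j$ are disjoint. Their probabilities therefore sum to at most one. □

Varying the loops at a frequently visited state is the idea of de la Higuera and Oncina. Counting along a random chain is modelled on Lubell's [1966] proof of Sperner's theorem.

The proof bounds the probability of $E$ and does not use almost sure halting. So it also shows that a Markov chain with $n+1$ states first hits a given state at time $t\ge n$ with probability at most $\varphi(t/n)$.

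## 4 Finding the consensus string

**Proposition 2.** *Let $\mathcal A$ be a PFA whose consensus strings have probability $p$. One of them can be computed deterministically, in compressed form and together with $p$, within the following numbers of operations.*

1. *If $\mathcal A$ has width $d$, then $s^{O(1)}\,p^{-1+1/(2d+5)}$ operations suffice. The implied constant is absolute, and neither $d$ nor $p$ needs to be known.*
2. *For fixed $d\ge2$ and $\varepsilon>0$, if $\mathcal A$ has width at most $d$, then $s^{O(1)}\,p^{-1+1/(\lfloor d/2\rfloor+1)+\varepsilon}$ operations suffice. Here the implied constant depends on $d$ and $\varepsilon$.*

*The output has at most $\log_2(1/p)+2$ factors.*

For instance, the dependence on $p$ is $p^{-1/2+\varepsilon}$ at width 3 and $p^{-2/3+\varepsilon}$ at width 5, whatever the number of states.

We first represent all probable strings by paths in a small acyclic graph. We then cut these paths into a prefix and a suffix, each taken from a short list. Finally, we find the best prefix for each suffix without trying them all. Splitting a search in this way goes back to Horowitz and Sahni [1974]; see also Williams [2005].

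### 4.1 A small graph containing all probable strings

Let $\mathbf 1$ be the all-ones column vector. The number $(M_x\mathbf 1)(q)$ is the probability that a run started in $q$ begins by emitting $x$. Define
$$\|x\|=\max_q\,(M_x\mathbf 1)(q).$$
This is the maximum row sum norm of $M_x$, so
$$Pr(x)\le\|x\|\le1,\qquad\|xy\|\le\|x\|\,\|y\| .$$

For a fixed $q$, the strings $x$ with $(M_x\mathbf 1)(q)>1/2$ form a prefix-closed set with at most one string of each length. They are therefore the finite prefixes of one finite or infinite word $\gamma_q$.

**Lemma 2.** *Each $\gamma_q$ is a prefix of a word $\rho_q=yz^\omega$ with $z\ne\lambda$ and $|yz|\le n$. Such words $\rho_q$ can be computed in $s^{O(1)}$ operations.*

*Proof.* Suppose that $\gamma_q$ is non-empty, and write $\gamma_q=\ell(q)\gamma'$ with $\ell(q)$ a letter. Every finite prefix $x$ of $\gamma'$ has $\|x\|\ge\|\ell(q)x\|>1/2$, so it is a prefix of some $\gamma_{q'}$. As there are finitely many states, a single state $q'=\sigma(q)$ serves for all these prefixes. If $\gamma_q$ is empty, choose $\ell(q)$ and $\sigma(q)$ arbitrarily.

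By induction on the length of the prefix, $\gamma_q$ is a prefix of
$$\ell(q)\,\ell(\sigma(q))\,\ell(\sigma^2(q))\cdots .$$
The orbit of $q$ under $\sigma$ has at most $n$ elements, so this word has the required form.

Compute the first $3n$ letters of $\gamma_q$, or all of them if there are fewer, and call this string $t$. We look for a word of the required form that begins with $t$. If $|t|\le n$, take $t^\omega$, or the repetition of any letter if $t=\lambda$. Otherwise $yz$ must be a prefix of $t$, and we try all pairs of lengths.

It remains to check that the word found has $\gamma_q$ as a prefix when $|t|=3n$. Two words of the required form are periodic after position $n$, with periods at most $n$. If they agree on their first $3n$ letters, they are equal, by the theorem of Fine and Wilf [1965]. (Periodic sequences with periods $i$ and $j$ that agree in $i+j-\gcd(i,j)$ consecutive places are identical.) □

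**Lemma 3.** *For each integer $K\ge1$, one can build in $(sK)^{O(1)}$ operations an acyclic multigraph $G_K$ with a source and a sink, having the following properties.*

- *It has at most $h=(sK)^{O(1)}$ vertices and at most $h$ edges. Each edge carries a string $x$, in compressed form, and the matrix $M_x$.*
- *Distinct paths from source to sink spell distinct strings.*
- *Every string of probability at least $2^{-K}$ is spelled by such a path.*

*Proof.* Let $\mathcal P$ be the set of finite prefixes of the words $\rho_q$, and let
$$\mathcal C=\{xa: x\in\mathcal P,\ a\in\Sigma,\ xa\notin\mathcal P\}.$$
Every string $w$ factors as $c_1\cdots c_kx$ with $c_i\in\mathcal C$ and $x\in\mathcal P$. The factorisation is unique: if $w\in\mathcal P$ then $k=0$, and otherwise $c_1$ must be the shortest prefix of $w$ outside $\mathcal P$.

Strings outside $\mathcal P$ have norm at most $1/2$, so $Pr(w)\le2^{-k}$. Thus $Pr(w)\ge2^{-K}$ implies $k\le K$. By Corollary 1 it also implies $|w|<n2^K$.

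Next we describe $\mathcal P$ and $\mathcal C$. Rewrite each of the distinct words $\rho_q$ as $yz^\omega$ with $|y|=3n$ and $1\le|z|\le n$. As in Lemma 2, distinct words have distinct $y$. Therefore:

- $\mathcal P$ is the disjoint union of at most $3n^2$ single strings of length less than $3n$, and of the sets $\{yz^jy':j\ge0\}$ with $y'$ a proper prefix of $z$.
- $\mathcal C$ is the disjoint union of at most $3n^2|\Sigma|$ single strings of length at most $3n$, and of the sets $\{yz^jy'a:j\ge0\}$ with $y'$ a proper prefix of $z$ and $y'a$ not a prefix of $z$.

Call these $O(n^2|\Sigma|)$ parts *patterns*, and let $J=K+\lceil\log_2n\rceil$. A single string is represented by one edge. An infinite pattern is represented by a chain. It starts with an edge labelled $y$. For each $i=0,\dots,J-1$ it continues with two parallel edges, labelled $\lambda$ and $z^{2^i}$. It ends with an edge labelled $y'$ or $y'a$. The chain spells each member of the pattern with $j<2^J$ exactly once.

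Take vertices $g_0,\dots,g_K$ and a sink, with $g_0$ as the source. For $i<K$, join $g_i$ to $g_{i+1}$ by a fresh copy of every pattern of $\mathcal C$. For $i\le K$, join $g_i$ to the sink by a fresh copy of every pattern of $\mathcal P$.

Uniqueness of the factorisation gives the second property. The bounds on $k$ and $|w|$ give the third. The matrices are computed by repeated squaring. □

From now on we identify a path with the string it spells. A path from source to sink is called *complete*. It gives a compressed form with at most $K+1$ factors.

### 4.2 Two short lists

**Lemma 4.** *Given $K$ and $N\ge1$, one can compute the following in $(sK)^{O(1)}(N+2^K/N)$ operations:*

- *a list $W$ of at most $N$ complete paths of $G_K$, with their probabilities;*
- *for each vertex $g$, a list $U_g$ of at most $hN$ paths from the source to $g$, with their forward vectors;*
- *for each vertex $g$, a list $V_g$ of at most $n2^K/N$ paths from $g$ to the sink, with their backward vectors.*

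*Every string of probability at least $2^{-K}$ is in $W$, or is $uv$ with $u\in U_g$ and $v\in V_g$ for some $g$.*

*Proof.* Let $B_g$ be the sum of $\beta_v$ over all paths $v$ from $g$ to the sink. These vectors are computed by dynamic programming, starting from $F$ at the sink.

For a path $u$ from the source to $g$, let
$$\mu(u)=\alpha_uB_g=\sum_vPr(uv).$$
This quantity cannot increase when $u$ is extended. A complete path meets $g$ at most once, and complete paths spell distinct strings. So the values $\mu(u)$ of the paths ending at a given vertex sum to at most one.

Call $u$ *heavy* if $\mu(u)>1/N$. Fewer than $N$ heavy paths end at each vertex. Let $W$ consist of the heavy complete paths. Let $U_g$ consist of the paths ending at $g$ that are not heavy, but whose proper prefixes are all heavy. A depth-first search that extends only heavy paths finds all these lists, and it uses each edge fewer than $N$ times.

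Put $\tau=N2^{-K}$. For each state $q$ with $B_g(q)>0$, place in $V_g$ all paths $v$ from $g$ to the sink with $\beta_v(q)\ge\tau B_g(q)$. Each $q$ contributes at most $1/\tau$ paths, and repetitions are harmless.

To find these paths, search from $g$, and extend a path $x$ ending at $g'$ only if $(M_xB_{g'})(q)\ge\tau B_g(q)$. The left side cannot increase under extension. Its sum over the paths from $g$ to $g'$ is at most $B_g(q)$. Hence this search uses each edge at most $1/\tau$ times.

Finally, consider a complete path of probability at least $2^{-K}$ that is not in $W$. It has the form $uv$ with $u\in U_g$ for some $g$. If $v$ were not in $V_g$, we would have
$$Pr(uv)=\sum_q\alpha_u(q)\beta_v(q)<\tau\sum_q\alpha_u(q)B_g(q)=\tau\mu(u)\le2^{-K}.$$
The inequality is strict because some term on the left is positive. This is a contradiction. □

### 4.3 The best prefix for a given suffix

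For each suffix $v$ we must maximise $\alpha_u\beta_v$ over a list of prefixes $u$. This is an extreme point query. The next lemma is a one-level deterministic version of the sampling method of Clarkson [1988] and Meiser [1993]. We prove it because we need a query time that is polynomial in the dimension.

**Lemma 5.** *Let $X$ be a list of $b$ vectors in $\mathbb R^d$ with strictly positive entries. After $d^{O(1)}(b+1)^{d+1}$ operations of preprocessing, one can find, for any $y\ge0$, a vector of $X$ maximising $x\cdot y$ in $d^{O(1)}\sqrt b\,\log_2(b+1)$ operations.*

*Proof.* Consider the $b+d$ constraints $x\cdot y\le1$ (for $x\in X$) and $y_i\ge0$. Any $d$ linearly independent constraints, taken as equalities, define a point, which we call a *corner*. There are at most $\binom{b+d}{d}\le(b+1)^d$ such choices. For each choice, with corner $c$, store the list
$$L(c)=\{x\in X:x\cdot c>1\}.$$
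Keep the lists in lexicographic order of the choices, so that each can be found by binary search.

Call a list *long* if it has more than $\sqrt b$ elements. In any non-empty family of long lists, some vector of $X$ belongs to more than a fraction $1/\sqrt b$ of them. Choosing such vectors greedily gives a non-empty $R\subseteq X$ that meets every long list, with
$$|R|\le d\sqrt b\,\ln(b+1)+2 .$$
With one counter per vector, this costs $O(b)$ per list and $O(b)$ per choice, which is within the stated bound.

The set $\Pi=\{y\ge0: x\cdot y\le1\text{ for all }x\in R\}$ is bounded, because the vectors of $R$ are strictly positive. Each vertex $c$ of $\Pi$ is a corner whose list misses $R$. Hence $|L(c)|\le\sqrt b$.

Now let $y$ be a query, which we may assume to be non-zero. Compute $t=\max_{x\in R}x\cdot y>0$, so that $y/t\in\Pi$. We write $y/t$ as a convex combination of at most $d+1$ vertices of $\Pi$, by the usual constructive proof of Carathéodory's theorem.

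From the current point, move in a direction that keeps all tight constraints tight, until another one becomes tight. At most $d$ such moves reach a vertex $c$ of the smallest face containing the point, and they provide $d$ independent constraints defining $c$. If the point is not $c$, the ray from $c$ through the point leaves that face at a point lying on a face of smaller dimension. Continue from there. With Gaussian elimination, the whole procedure takes $d^{O(1)}|R|$ operations.

If some $x\in X$ has $x\cdot y>t$, then $x\cdot c>1$ for one of the vertices $c$ found. So a maximiser lies in $R$ or in one of these lists $L(c)$, and we examine them all. □

### 4.4 The algorithm

To *try* a string means to compute its probability from the stored data, and to record the string as *Best* if this probability exceeds *Best_Prob*. The *support* of a prefix is the set of non-zero positions of its forward vector. Prefixes with empty support are discarded.

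```
Data: a PFA A
Result: a consensus string, in compressed form, and its probability
1   Best_Prob = 0; d' = 1;
2   for K = 1, 2, ... do
3       build G_K;
4       b = largest positive integer with ((n+1)(b+1))^(d'+2) <= 2^K,
            or 0 if there is none;
5       compute W, U_g, V_g with N = max(1, b(n+1)^d');
6       try every string of W;
7       if b = 0 then
8           try uv for every g, every u in U_g and every v in V_g;
9       else if a prefix in some U_g has a support larger than d' then
10          d' = d' + 1; go to line 4;
11      else foreach vertex g do
12          group U_g by support, and cut each group into blocks of
                b prefixes (the last block may be smaller);
13          foreach block do
14              preprocess its forward vectors on their support;
15              foreach v in V_g do
16                  find the best u in the block for v, and try uv;
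17      if Best_Prob >= 2^(-K) then return Best, Best_Prob;
```

**Algorithm 1:** Search for the consensus string by blocks of prefixes

**Analysis.** We prove part 1 of Proposition 2. A *round* is one value of $K$.

- **Fact 1.** *Best_Prob* never exceeds $p$. If $p\ge2^{-K}$, then Lemmas 4 and 5 show that round $K$ tries a string of probability $p$. So the algorithm stops at the first $K\ge1$ with $2^{-K}\le p$, and its answer is correct. For this $K$ we have $2^K\le2/p$, which also gives the stated number of factors.

- **Fact 2.** We always have $d'\le d$, so line 10 is executed fewer than $n$ times. It is enough to bound the cost of one pass through lines 3 to 16.

- **Fact 3.** If $b=0$, then $N=1$ and the pass costs $(sK)^{O(1)}2^K$. In this case $2^{K/(d'+2)}<2(n+1)$, so the cost is also $(sK)^{O(1)}2^{K(1-1/(d'+2))}$.

- **Fact 4.** If $b\ge1$, the definition of $b$ and the inequality $b+2\le3b$ give
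$$(n+1)^{d'}(b+1)^{d'+1}\le2^{K(1-1/(d'+2))},\qquad b>\frac{2^{K/(d'+2)}}{3(n+1)} .$$
Since $b\le N\le(n+1)^{d'}(b+1)^{d'+1}$, line 5 costs $(sK)^{O(1)}2^{K(1-1/(d'+2))}$. The same bound covers lines 6 and 9, and the sorting in line 12.

- **Fact 5.** There are at most $(n+1)^{d'}$ supports of size at most $d'$. Each $U_g$ therefore gives at most
$$hN/b+(n+1)^{d'}=(h+1)(n+1)^{d'}$$
blocks. By Lemma 5 and Fact 4, preprocessing all the blocks costs $(sK)^{O(1)}2^{K(1-1/(d'+2))}$.

- **Fact 6.** The number of queries in line 16 is at most
$$h(h+1)(n+1)^{d'}\cdot\frac{n2^K}{N}=h(h+1)\,n\,\frac{2^K}{b}.$$
Each costs $(sK)^{O(1)}\sqrt b$. By Fact 4, their total cost is $(sK)^{O(1)}2^{K(1-1/(2d'+4))}$.

Summing over all passes gives $(sK)^{c}\,2^{K(1-1/(2d+4))}$, where $c$ is an absolute constant and $K$ is the last round. Let
$$\eta=\frac1{2d+4}-\frac1{2d+5}.$$
Then $K^c\le(c/(\eta\ln2))^c\,2^{\eta K}$, and $1/\eta=O(n^2)$. Since $2^K\le2/p$, part 1 follows.

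For part 2 we replace Lemma 5 by a known result on ray shooting. Fix $d\ge2$ and $\varepsilon>0$, and put $t=\lfloor d/2\rfloor$. An intersection of $b$ half-spaces in dimension at most $d$ can be preprocessed deterministically in time $O(b^{t+\varepsilon})$. The first bounding hyperplane met by a ray from an interior point is then found in time polylogarithmic in $b$. See Dobkin and Kirkpatrick [1990] for $d\le3$, and Agarwal and Matoušek [1993] and Matoušek and Schwarzkopf [1993] for $d\ge4$.

For the half-spaces $\{y:x\cdot y\le1\}$, the ray from the origin in a non-zero direction $y\ge0$ first meets the hyperplane of a vector maximising $x\cdot y$. Run Algorithm 1 with this structure, with $d'=d$ and with $b=\lfloor2^{K/(t+1)}\rfloor$. The counts of blocks and queries in Facts 5 and 6 are unchanged, so a round costs
$$(sK)^{O(1)}(n+1)^d\left(b^{t+\varepsilon}+2^K/b\right).$$
Summing over the rounds and absorbing the powers of $K$ proves part 2. □

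## 5 How tight are the bounds?

### 5.1 The earlier algorithm is quadratic

The search of de la Higuera and Oncina [2013a] inserts an extension $x$ of the current prefix whenever
$$\min\left(Pr(x\Sigma^\star),\ (n+1)^2/|x|\right)$$
exceeds the best probability found so far. We show that no better analysis of this rule gives $2/p$.

Let $k\ge2$, $n=k+1$ and $p=2^{-k-2}$. The initial state halts with probability $p$. Otherwise the automaton emits $k$ fair bits and reaches its last state. There it repeats the letter $0$, halting with probability $\epsilon$ at each step.

For small $\epsilon$, the consensus string is $\lambda$, with probability $p$. Consider the strings $x0^j$ with $|x|=k$ and $j\le n^2/p$. For small $\epsilon$, each has prefix probability $4p(1-p)(1-\epsilon)^j>p$. Each also has length less than $(n+1)^2/p$. All of them are therefore inserted, which makes at least $2^kn^2/p=n^2/(4p^2)$ insertions.

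### 5.2 The output must be compressed

Take two states, one letter $a$ and an integer $k\ge2$. The run starts in the first state, and each state loops with probability $1-1/k$. With the remaining probability, the first state moves to the second, and the second halts. Then
$$Pr(a^t)=t\,k^{-2}(1-1/k)^{t-1}.$$
This is largest exactly for $t=k-1$ and $t=k$, and $p=\varphi(k)\ge1/(ek)$. Every consensus string thus has at least $1/(ep)-1$ letters. No algorithm that writes out its answer is sublinear in $1/p$, even for two states.

### 5.3 Bounded width is still hard

Let $c_1,\dots,c_L$ be positive integers with $L\ge2$. For $x\in\{0,1\}^L$ put
$$f(x)=\Big(\sum_{x_i=1}c_i\Big)\Big(\sum_{x_i=0}c_i\Big).$$
Maximising $f$ solves the Partition problem.

The function $f$ is computed by a layered weighted automaton with four states per layer. A state records whether a position carrying $1$ has been picked, and whether a position carrying $0$ has been picked. Picking position $i$ has weight $c_i$, and passing over it has weight $1$. A path accepts if it has picked exactly one position of each kind.

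Let $Z(q)$ be the total weight of the accepting paths from $q$. Delete the states with $Z(q)=0$, and multiply the weight of each transition from $q$ to $q'$ by $Z(q')/Z(q)$. This gives a PFA of width at most 4 whose distribution is proportional to $f$. The consensus string problem is therefore $\mathcal{NP}$-hard at width 4.

### 5.4 Can the exponent be independent of the width?

We adapt the classical hardness reductions cited in the introduction, keeping track of $p$. Given a CNF formula with $L$ variables and $c$ clauses, build a PFA that chooses a clause uniformly and emits $L$ fair bits. It remembers only the clause, the position, and whether the clause is satisfied so far. At the end it halts if the clause is satisfied. Otherwise it emits one more fair bit and halts.

This PFA has $O(cL)$ states. For each assignment $x$, the strings $x$, $x0$ and $x1$ have total probability $2^{-L}$, so $p\ge2^{-L}/3$. Moreover, $p=2^{-L}$ if and only if the formula is satisfiable.

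An algorithm using $s^{O(1)}p^{-1+\varepsilon}$ operations at every width would thus decide satisfiability in $2^{(1-\varepsilon)L}(cL)^{O(1)}$ operations, in the same model of computation. Cygan et al. [2016] proposed the hypothesis that satisfiability has no algorithm with this running time. It concerns clauses of unbounded size, and is reported to remain open after the recent refutations of the Exponential Time Hypothesis [MIT Hardness Group et al., 2026].

## 6 Conclusion

The greatest length of a string of probability at least $p$ in a PFA with $n$ states is $n/(ep)+O(n)$, and we have determined it exactly whenever $m_p$ is an integer. At every bounded width, a compressed consensus string can be found with a number of arithmetic operations that is polynomial in the size of the automaton and polynomially smaller than $1/p$ in its dependence on $p$.

The algorithmic improvement concerns the dependence on $p$. Our polynomial in $s$ is larger than that of the best-first search, and we have not implemented the method. When the width exceeds $\log_2(1/p)$, the bound amounts to $s^{O(1)}/p$. Natural next questions are the bit complexity of exact search, and whether the saving in the exponent can decay more slowly than $1/d$.

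## References

P. K. Agarwal and J. Matoušek. Ray shooting and parametric search. *SIAM Journal on Computing*, 22(4):794–806, 1993.

F. Casacuberta and C. de la Higuera. Computational complexity of problems on probabilistic grammars and transducers. In *Proceedings of ICGI*, LNAI 1891, pages 15–24, 2000.

K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM Journal on Computing*, 17(4):830–847, 1988.

M. Cygan, H. Dell, D. Lokshtanov, D. Marx, J. Nederlof, Y. Okamoto, R. Paturi, S. Saurabh, and M. Wahlström. On problems as hard as CNF-SAT. *ACM Transactions on Algorithms*, 12(3), 2016.

C. de la Higuera and J. Oncina. Computing the most probable string with a probabilistic finite state machine. In *Proceedings of FSMNLP*, pages 1–8, 2013a.

C. de la Higuera and J. Oncina. The most probable string: an algorithmic study. *Journal of Logic and Computation*, doi:10.1093/logcom/exs049, 2013b.

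D. P. Dobkin and D. G. Kirkpatrick. Determining the separation of preprocessed polyhedra: a unified approach. In *Proceedings of ICALP*, pages 400–413, 1990.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the American Mathematical Society*, 16:109–114, 1965.

K. Gorman and C. Allauzen. A* shortest string decoding for non-idempotent semirings. arXiv:2204.07236, 2022.

E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. *Journal of the ACM*, 21(2):277–292, 1974.

D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

R. B. Lyngsø and C. N. S. Pedersen. The consensus string problem and the complexity of comparing hidden Markov models. *Journal of Computer and System Sciences*, 65(3):545–569, 2002.

J. Matoušek and O. Schwarzkopf. On ray shooting in convex polytopes. *Discrete and Computational Geometry*, 10:215–232, 1993.

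S. Meiser. Point location in arrangements of hyperplanes. *Information and Computation*, 106(2):286–303, 1993.

MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

J. Norris, Y. Peres, and A. Zhai. Surprise probabilities in Markov chains. arXiv:1408.0822, 2014.

L. B. Vieira and C. Budroni. Temporal correlations in the simplest measurement sequences. *Quantum*, 6:623, 2022.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
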